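\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\calA{\mathcal A}
\def\calM{\mathcal M}
\def\calO{\mathcal O}
\def\calP{\mathcal P}
\def\calQ{\mathcal Q}
\def\calX{\mathcal X}
\def\calY{\mathcal Y}
\def\calZ{\mathcal Z}
\def\bY{\mathbf Y}
\def\bO{\mathbf O}
\def\bZ{\mathbf Z}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\eps{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\title{The Worst-Case Exchange Rate between Label Sources:\\
An Envelope Framework for Any Learner under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a learning method is accurate when given $n$ labels from one source. We determine how many labels from another source are needed to replace them, in the worst case over methods and distributions.
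All label alphabets are finite. The old labels follow a known transition matrix $W$. The new labels follow an unknown instance-dependent transition whose rows lie in known, pairwise disjoint, compact convex sets.
The answer is a ratio of mutual informations, $\rho^*=\sup_{p,V} I(p,W)/I(p,V)$, where $p$ ranges over label distributions and $V$ over the allowed matrices.
If $1\le\rho^*<\infty$, a black-box envelope with $(1+\delta)\rho^*n$ examples turns any learner of clean error at most $\eps$ into one of error $O(\eps\log(1/\eps))$, plus a term exponentially small in $n$. The logarithm disappears if each convex set contains a fully supported distribution.
With $(1-\delta)\rho^*n$ examples, some learners of vanishing error cannot be matched, even if the noise is known and class-conditional.
Label sources are therefore ranked for learning by the ``more capable'' order of information theory.
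When $\rho^*=\infty$, a truncated formula gives the rate at each target error.
We obtain closed forms for bounded noise, repeated annotation and complementary labels. The results concern sample size: the envelope is not computationally efficient.
\end{abstract}

\section{Introduction}

Labels come from sources of very different quality, such as experts, single crowd workers, votes among workers and automatic pipelines. A method developed for one source is often used with another. Theory for learning with noisy labels (LNL) usually treats this change one algorithm at a time. It fixes a hypothesis class and a loss, and bounds the risk of a corrected or uncorrected empirical minimizer \citep{natarajan,vanrooyen,zhu}. Such bounds need not reflect how well the method at hand does on the distribution at hand.

\citet{shi} asked for something more general: an \emph{envelope} that makes existing methods robust without knowledge of the noise process or auxiliary supervision. Their Conformal Margin Risk Minimization (CMRM) adds a quantile-thresholded margin term to a base loss and improves several methods in experiments. Its learning bound concerns a margin risk, does not compare with the base method, and contains a noise term that does not shrink with the sample. This leaves open what an envelope can guarantee:
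\emph{if an arbitrary method is accurate with $n$ labels from one source, exactly how many labels from another source does an envelope need in order to be accurate too?}

We answer this question with a formula. Let $W$ be the known transition matrix of the old source. Let the new noise be unknown and instance-dependent, with rows in a known family of disjoint compact convex sets. The \emph{exchange rate} at target error $\xi$ is
\[
\rho(\xi)=\max_{p,V}\ \frac{I(p,W)}{I(p,V)},
\]
where $V$ ranges over the matrices in the family and $p$ over label distributions with no atom larger than $1-\xi$. Its limit as $\xi\to0$ is $\rho^*$. The formula involves no hypothesis class and no property of the learner. Table~\ref{tab:rates} evaluates it for common sources.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Labels used by the base learner & Labels available & Exchange rate\\
\midrule
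Clean, $K$ classes & Instance-dependent, rate $\le\eta$ & $\rho(\xi)=\log(1/\xi)/D(\eta)+O(1)$\\
Binary, symmetric rate $\eta_0\in(0,\eta)$ & Instance-dependent, rate $\le\eta$ & $\rho^*=D(\eta_0)/D(\eta)$\\
Binary, symmetric rate $\eta_0$ & Clean, plus unlabeled inputs & $\rho^*=1-H_b(\eta_0)/\log 2$\\
$k$ labels per input, positive matrix & One label, same matrix & $\rho^*=k$\\
Clean, $K\ge3$ classes & Complementary & $\rho^*=\log K/\log\frac K{K-1}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Exchange rates between label sources} (Proposition~\ref{prop:rates}). Noise rates lie in $(0,1/2)$, $H_b$ is binary entropy, and $D(\eta)=(1-2\eta)\log\frac{1-\eta}{\eta}$.}
\label{tab:rates}
\end{table}

The rate is attained by the \emph{Minimax Relabeling Envelope} (MRE). In general the new labels cannot be converted into old ones. We show, however, that the information they miss is controlled by the base learner's own leave-one-out mistakes. MRE guesses the old labels with this small information loss, trains the base learner on the guesses, and uses a small held-out set to choose among the results.

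{\bf Contributions.} For finite alphabets and the noise families above, we prove the following.
\begin{itemize}
\item With $(1+\delta)\max\{1,\rho(\xi)\}n$ examples, MRE turns base error $\eps$ into error $O(\eps+\xi+e^{-\Omega(n)})$, for every learner and every distribution. An extra factor $\log(1/\xi)$ appears unless each convex set contains a fully supported distribution (Theorem~\ref{thm:upper}). MRE calls the base learner exponentially many times.
\item With $(1-\delta)\rho(\xi)n$ examples, error $\delta\xi/8$ can be unavoidable although the base error tends to zero. This holds for known class-conditional noise and unlimited unlabeled data (Theorem~\ref{thm:lower}).
\item Together these results characterize when one source can replace another for learning with vanishing error (Corollary~\ref{cor:order}).
\end{itemize}

\section{Related Work}

{\bf Learning with Noisy Labels.}
\citet{vanrooyen} propose comparing corruption processes by their cost in samples. They give upper and lower bounds for known reconstructible processes, which do not match in general. Near-minimax rates for classes of bounded dimension are known under bounded noise \citep{massart} and under instance-dependent noise \citep{zhu}. \citet{massart} also show that a logarithmic factor is necessary for rich classes. We compare with an arbitrary learner on each distribution separately.

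{\bf Black-Box Reductions.}
The closest result in learning theory is that of \citet{hopkins}. They run a realizable learner on all possible labelings of $n$ inputs and select an output with $O(n/\eps^2)$ labeled examples. \citet{hanneke} give a reduction for multiclass problems with unbounded label spaces. These works handle agnostic noise, which we do not. MRE keeps the relabel-and-select outline of \citet{hopkins}. The new element is a distribution on relabelings under which selection costs only a $\delta$ fraction of the sample.

{\bf Comparison of Channels.}
\citet{korner} call $V$ \emph{more capable} than $W$ if $I(p,V)\ge I(p,W)$ for all $p$. They show that a good code for $W$ then has a subcode of nearly the same rate that is good for $V$. An envelope cannot pass to a subcode, since it must succeed on every distribution on which the base learner does. It must also predict at new inputs under unknown noise. Our telescoping sum is of the type used by \citet{elgamal}, and the minimum of mutual information over convex sets of rows comes from arbitrarily varying channels \citep{csiszar}. We also use redundancy minimax duality \citep{haussler}, PAC-Bayesian change of measure \citep{catoni}, and posteriors built from pairwise tests \citep{baraud}. The lower bound is the random code of \citet{shannon}, written as a learning problem.

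\section{Problem Setup and Motivation}

\textbf{Notations.}
Inputs and true labels are $(X,Y)\sim\calP$ on $\calX\times\calY$, with $|\calY|=K\ge2$. The clean error of a classifier is $R(g)=\P(g(X)\ne Y)$. Logarithms are natural, and $H$, $\KL$ and $\TV$ denote entropy, relative entropy and total variation. A transition matrix $V$ has one row $V_y$ for each $y\in\calY$. If the true label has law $p$, the observed label has law $pV$, and their mutual information is
\[
I(p,V)=\sum_yp(y)\KL(V_y\|pV)=\min_q\sum_yp(y)\KL(V_y\|q).
\]
This function is continuous, concave in $p$ and convex in $V$. We use these and other standard facts from \citet{cover} freely. Write $t(p)=1-\max_yp(y)$.

\textbf{The Base Learner.}
The old source is a known matrix $W$ with finite output alphabet $\calZ$. Clean labels correspond to the identity matrix. A base learner $\calA$ is any measurable map from $(\calX\times\calZ)^n$ to classifiers. Its \emph{base error} on $\calP$ is
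\[
\eps=\E\,R\big(\calA((X_i,Z_i)_{i\le n})\big),\qquad (X_i,Y_i)\sim\calP,\quad Z_i\sim W_{Y_i},
\]
with independent examples. If $\calA$ is randomized, we draw its seed once, reuse it in every call, and include it in all expectations.

\textbf{Learning with Noisy Labels.}
The envelope receives $N$ independent examples $(X_i,O_i)$. The observed label $O_i$ lies in a finite alphabet $\calO$ and has law $T(\cdot\mid X_i,Y_i)$, where $T$ is unknown. A \emph{noise family} $\calQ=(\calQ_y)_{y\in\calY}$ consists of nonempty, pairwise disjoint, compact convex sets of distributions on $\calO$. It \emph{allows} $T$ if $T(\cdot\mid x,y)\in\calQ_y$ for all $x,y$. Its separation is
\[
h=\tfrac12\min\{\TV(Q,Q'):Q\in\calQ_y,\ Q'\in\calQ_k,\ y\ne k\}\in(0,\tfrac12].
\]
Without disjointness, two classes could be impossible to tell apart at any sample size. We call $\calQ$ \emph{positive} if, for some $s>0$, each $\calQ_y$ contains a distribution with all entries at least $s$.

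The main example is bounded (Massart) noise: $\calO=\calY$ and $\calQ_y=\{Q:Q(y)\ge1-\eta\}$ with $\eta<1/2$. This family is positive when $\eta>0$. A single matrix with distinct rows is also a noise family, even if it is singular.

\textbf{Limitations of Existing Approaches.}
If the old labels can be simulated from the new ones \citep{blackwell}, one can simply run $\calA$ on the simulation. This fails when the new labels are noisier. Loss correction needs the transition matrix and a learner defined by a loss. Exhaustive relabeling needs neither, but it produces $|\calZ|^n$ candidates. The usual finite-class analysis then asks for order $n/\eps$ examples even under bounded noise. To reach the exact rate, most of the new labels must be spent on narrowing down the candidates.

\section{MRE Framework}

We first define the rate and the components of MRE, and then state the algorithm and its guarantees.

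\subsection{General Framework}

\textbf{Exchange Rate.}
For $\xi\in(0,1/2]$, define
\begin{equation}\label{eq:rate}
I_\calQ(p)=\min_{V:\,V_y\in\calQ_y\ \forall y}I(p,V),\qquad
\rho(\xi)=\max_{p:\,t(p)\ge\xi}\frac{I(p,W)}{I_\calQ(p)},\qquad
\rho^*=\sup_{\xi}\rho(\xi).
\end{equation}
The maximum exists because $I_\calQ$ is continuous and $I_\calQ(p)\ge2h^2t(p)$ (Lemma~\ref{lem:basic}). Given a slack $\delta\in(0,1]$, set
\begin{equation}\label{eq:param}
r=\max\{1,\rho(\xi)\},\qquad \lambda=\frac{1-\delta/8}{r},\qquad m=\Big\lceil\frac{(1+\delta/8)n}{\lambda}\Big\rceil+1,
\end{equation}
and
\begin{equation}\label{eq:B}
B=\begin{cases}
1+4\log\dfrac{4\log(1/s)}{s h^2\delta}&\text{if $\calQ$ is positive},\\[2mm]
3\log(eK/\xi)&\text{otherwise.}
\end{cases}
\end{equation}
The first $m$ examples form the \emph{pool}, with observed labels $\bO=(O_1,\dots,O_m)$. The other $v=N-m$ examples are held out.

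\textbf{Leave-One-Out Cost.}
Let $\overline W$ apply $W$ with probability $\lambda$ and output a blank $\bot$ otherwise, so that $I(p,\overline W)=\lambda I(p,W)$. A \emph{relabeling} is a vector $z\in(\calZ\cup\{\bot\})^m$. Let $g_z$ be the output of $\calA$ on the first $n$ non-blank pairs $(X_i,z_i)$, or a fixed constant classifier if there are fewer than $n$. Let $z^{(i)}$ be $z$ with its $i$-th entry blanked, and put $\widehat y_i(z)=g_{z^{(i)}}(X_i)$.

For a hypothetical true labeling $y\in\calY^m$ of the pool, define
\[
\nu_y=\bigotimes_{i\le m}\overline W_{y_i},\qquad
\ell(y)=\sum_{i\le m}\P_{\bZ\sim\nu_y}\big(\widehat y_i(\bZ)\ne y_i\big).
\]
If $y$ were true, $\nu_y$ would be the law of the labels that $\calA$ expects, and $\ell(y)$ would be its expected number of leave-one-out mistakes. The pool inputs and calls to $\calA$ suffice to compute $\ell$.

\textbf{Minimax Relabeling.}
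Let $\calM$ be the set of laws of $(\bY,\bO)$ on $\calY^m\times\calO^m$ under which, for each $i$, the law of $O_i$ given $(\bY,O_1,\dots,O_{i-1})$ lies in $\calQ_{Y_i}$. A \emph{relabeler} is a kernel $\pi(z\mid o)$ with strictly positive entries. Its objective is
\begin{equation}\label{eq:J}
J(\pi)=\max_{\mu\in\calM}\ \E_{(\bY,\bO)\sim\mu}\Big[\KL\big(\nu_\bY\,\|\,\pi(\cdot\mid\bO)\big)-B\,\ell(\bY)\Big].
\end{equation}
Thus the relabeler is granted $B$ nats for each mistake of the base learner. It must be precise only for labelings that $\calA$ predicts well.

\textbf{Pairwise Selection.}
For $y\ne k$, the minimax theorem gives a function $\calO\to[0,1]$ whose means over $\calQ_y$ exceed its means over $\calQ_k$ by at least $2h$. After subtracting a constant, we obtain tests $\psi(y,k,\cdot):\calO\to[-1,1]$ with
\[
\psi(k,y,\cdot)=-\psi(y,k,\cdot),\qquad \psi(y,y,\cdot)=0,\qquad
\E_{O\sim Q}\,\psi(y,k,O)\ge h\quad(Q\in\calQ_y,\ k\ne y).
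\]
The held-out evidence for $z$ over $z'$ is $\Psi(z,z')=\sum_{i>m}\psi(g_z(X_i),g_{z'}(X_i),O_i)$. Extend $\Psi$ bilinearly to distributions on relabelings. For a strictly positive prior $\pi_0$, let
\begin{equation}\label{eq:select}
\widehat\nu\in\arg\min_\nu\max_{\nu'}\Big[\tfrac h2\Psi(\nu',\nu)-\KL(\nu'\|\pi_0)+\KL(\nu\|\pi_0)\Big].
\end{equation}

\subsection{Optimization and Theoretical Analysis}

\textbf{Optimization Algorithm.}
Algorithm~\ref{alg:mre} solves the two finite-dimensional convex problems \eqref{eq:J} and \eqref{eq:select} in turn. They depend on the data only through finite tables of labels and predictions, so all choices can be made measurably. The base learner is never modified.

\begin{algorithm}[t]
\caption{Minimax Relabeling Envelope}
\label{alg:mre}
\begin{algorithmic}[1]
\STATE \textbf{Input}: examples $(X_i,O_i)_{i\le N}$, learner $\calA$, matrix $W$, family $\calQ$, target error $\xi$, slack $\delta$
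\STATE Set $\lambda,m,B$ by \eqref{eq:param} and \eqref{eq:B}
\STATE Compute $g_z$ for all relabelings $z$, and $\ell(y)$ for all $y\in\calY^m$
\STATE Find a relabeler $\pi$ with $J(\pi)\le2Bm\xi$, without using the observed labels
\STATE Compute $\widehat\nu$ from \eqref{eq:select} with $\pi_0=\pi(\cdot\mid\bO)$
\STATE \textbf{Output}: $\widehat g=g_z$ with $z\sim\widehat\nu$
\end{algorithmic}
\end{algorithm}

\textbf{Theoretical Analysis.}
The central step is to show that the relabeler in Line 4 exists.

\begin{proposition}[Cost of relabeling]\label{prop:relabel}
For every base learner and all pool inputs, $\inf_\pi J(\pi)\le Bm\xi$.
\end{proposition}

{\bf Remark 1.} A blind guess of the old labels can lose order $n$ nats. Proposition~\ref{prop:relabel} reduces the expected loss to about $Bm(\eps+\xi)$. Selection adds error proportional to this loss divided by $v$, so a held-out set of order $\delta m$ is enough.

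\begin{theorem}[Learning bound]\label{thm:upper}
Let $\calQ$ be a noise family, $\xi\in(0,1/2]$, $\delta\in(0,1]$ and $n\ge10/\delta$. Suppose
\[
N\ge(1+\delta)\max\{1,\rho(\xi)\}\,n .
\]
For every base learner $\calA$, every distribution $\calP$ and every transition $T$ allowed by $\calQ$,
\[
\E\,R(\widehat g)\le\frac{24B}{\delta h^2}\Big(\eps+\xi+e^{-\delta^2n/144}\Big),
\]
where $\eps$ is the base error of $\calA$ on $\calP$ and $B$ is given by \eqref{eq:B}.
\end{theorem}

{\bf Remark 2.} If $\calQ$ is positive, $B$ does not depend on $\xi$. If also $\rho^*<\infty$, the choice $\xi=e^{-n}$ gives error $O(\eps)+e^{-\Omega(n)}$ at a constant sample overhead, without knowledge of $\eps$. By Lemma~\ref{lem:basic}(a,b), $\rho^*<\infty$ whenever $W$ has positive entries. For a general family and a known bound $\eps\le1/2$ on the base error, the choice $\xi=\max\{\eps,e^{-n}\}$ gives error $O(\eps\log(1/\eps))+e^{-\Omega(n)}$.

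{\bf Remark 3.} If $0<\rho(\xi)<1$, annotate each input independently with probability $\rho(\xi)$. This defines a noise family with one more blank symbol. It multiplies $I_\calQ$ and $h$ by $\rho(\xi)$, so its rate is $1$. Theorem~\ref{thm:upper} for that family uses $\lceil(1+\delta)n\rceil$ inputs, of which an expected fraction $\rho(\xi)$ are annotated.

Next we show that the rate cannot be lowered.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\calQ$ be a noise family, $\xi\in(0,1/2]$, $\delta\in(0,1)$ and $\rho(\xi)>0$. There is a matrix $V$ allowed by $\calQ$, and for each large $n$ a base learner and a finite set of distributions with deterministic labels, such that:
\begin{enumerate}
\item the largest base error over the set tends to $0$ as $n\to\infty$;
\item every learner given $N\le(1-\delta)\rho(\xi)n$ independent examples labeled through $V$ has expected clean error at least $\delta\xi/8$ on some distribution in the set.
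\end{enumerate}
The second claim holds even if the learner knows $V$, the set and the distribution of $X$.
\end{theorem}

\begin{corollary}[When one source replaces another]\label{cor:order}
For a matrix $W$, a noise family $\calQ$ and $\gamma\ge1$, the following are equivalent.
\begin{enumerate}
\item $I(p,W)\le\gamma I_\calQ(p)$ for all $p$.
\item For every $\delta>0$, every sequence of sets of distributions that can be learned with vanishing worst-case error from $n$ examples labeled through $W$ can also be so learned from $\lceil(1+\delta)\gamma n\rceil$ examples, uniformly over the transitions allowed by $\calQ$. The input space may vary with $n$.
\end{enumerate}
\end{corollary}

{\bf Remark 4.} The upper bound allows unknown instance-dependent noise, while the lower bound uses one known matrix. Within a noise family, therefore, being told the transition does not improve the worst-case exchange rate.

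{\bf Remark 5.} An efficient envelope of this generality is unlikely. With Gaussian elimination as the base learner, it would learn parities under constant noise in polynomial time, for which no algorithm is known \citep{blum}.

\section{Exchange Rates for Common Label Sources}

Let $H_b$ be binary entropy and $D(\eta)=(1-2\eta)\log\frac{1-\eta}{\eta}$.

\begin{proposition}[Closed forms]\label{prop:rates}
\leavevmode
\begin{enumerate}
\item[(a)] Let $W$ be clean and $\calQ$ be bounded noise with rate $\eta\in(0,1/2)$. For fixed $K$ and $\eta$, $\rho(\xi)=\log(1/\xi)/D(\eta)+O(1)$ as $\xi\to0$.
\item[(b)] Let $K=2$, let $W$ flip labels with probability $\eta_0\in(0,1/2)$, and let $\calQ$ be bounded noise with rate $\eta\in[0,1/2)$. Then
\[
\rho^*=\frac{D(\eta_0)}{D(\eta)}\quad\text{if }\eta_0\le\eta,\qquad
\rho^*=\frac{\log2-H_b(\eta_0)}{\log2-H_b(\eta)}\quad\text{if }\eta_0\ge\eta.
\]
\item[(c)] Let $\calQ$ be one matrix $V$ with positive entries and distinct rows, and let $W$ return $k$ conditionally independent labels from $V$. Then $\rho^*=k$.
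\item[(d)] Let $K\ge3$, let $W$ be clean, and let the new source return a uniformly random wrong label. Then $\rho^*=\log K/\log\frac K{K-1}$.
\end{enumerate}
\end{proposition}

\textbf{Tolerance to mild noise extends to heavy noise at constant cost.}
Take any binary method that is accurate under $10\%$ symmetric noise. By (b), its rate for unknown instance-dependent noise of at most $20\%$ is about $2.11$. The familiar scaling $(1-2\eta)^{-2}$ suggests $1.78$, and the ratio of channel capacities suggests $1.91$. Both are too small.

\textbf{Repeated annotation gives no advantage in rate.}
By (c), any use of $n$ inputs labeled $k$ times is matched by $(1+\delta)kn$ inputs labeled once, up to a constant factor in error and an exponentially small term. Single labeling has been advocated for a particular training procedure \citep{khetan} and for comparing classifiers \citep{dorner}. Here the conclusion holds for every learner.

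\textbf{Complementary and trusted labels have exact prices.}
By (d), one clean label is worth about $21.9$ complementary labels \citep{ishida} when $K=10$. Next, let $W$ be clean, and suppose each new example independently carries a marked true label with probability $\tau$. Then $I_\calQ(p)$ becomes $\tau H(p)+(1-\tau)I_\calQ(p)$, so the rate becomes $1/(\tau+(1-\tau)/\rho(\xi))$.

\section{Conclusion}

For finite alphabets and separated noise families, the worst-case number of new labels needed per old label is a ratio of mutual informations. One black-box envelope attains it for all learners and distributions without knowing the transition. The guarantee multiplies the total base error by a constant or a logarithm, so it is informative when that error is small. It does not address excess risk or prediction set size. It remains open which natural classes of learners admit an efficient envelope at the same rate.

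\appendix
\section{Technical Proofs}

We use the following form of the minimax theorem \citep{sion}. Consider a continuous real function on a product of two convex sets, one of them compact. If it is convex in the minimizing variable and concave in the maximizing variable, then the infimum and supremum may be exchanged.

\subsection{Technical Proofs for Proposition~\ref{prop:relabel}}

We state two lemmas about a single label. Their proofs are in Section~\ref{sec:lemmas}.

\begin{lemma}[Basic estimates]\label{lem:basic}
The following hold for every law $p$ on $\calY$.
\begin{enumerate}
\item[(a)] $I_\calQ(p)\ge2h^2t(p)$.
\item[(b)] If all entries of a matrix $F$ are at least $s$, then $I(p,F)\le t(p)\log(1/s)$.
\item[(c)] $I(p,W)/r\le I_\calQ(p)+2\Lambda\xi$, where $\Lambda=\log(1/s)$ if $\calQ$ is positive and $\Lambda=\log(eK/\xi)$ otherwise.
\end{enumerate}
\end{lemma}

\begin{lemma}[Replacing a label by a prediction]\label{lem:single}
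Let $(Y,\widehat Y,O)$ take values in $\calY\times\calY\times\calO$, with $Y\sim p$. If the law of $O$ given $(Y,\widehat Y)$ lies in $\calQ_Y$, then
\[
\lambda I(p,W)\le I(\widehat Y;O)+B\big(\P(\widehat Y\ne Y)+\xi\big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:relabel}]
\textbf{Step 1: Fix the adversary.}
Each condition defining $\calM$ says that a linear image of $\mu$ lies in the closed convex cone generated by some $\calQ_y$. Hence $\calM$ is compact and convex. The expectation in \eqref{eq:J} is continuous, linear in $\mu$ and convex in $\pi$. By the minimax theorem, it suffices to bound its infimum over $\pi$ for each fixed $\mu\in\calM$.

Draw $(\bY,\bO)\sim\mu$, and draw $\bZ\sim\nu_\bY$ independently of $\bO$ given $\bY$. Letting $\pi$ approach the conditional law of $\bZ$ given $\bO$ shows that
\[
\inf_\pi\E\,\KL\big(\nu_\bY\|\pi(\cdot\mid\bO)\big)=I(\bY;\bZ\mid\bO).
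\]
It remains to prove
\begin{equation}\label{eq:goal}
I(\bY;\bZ\mid\bO)\le B\,\E\,\ell(\bY)+Bm\xi.
\end{equation}

\textbf{Step 2: Exchange one coordinate at a time.}
Define
\[
U_i=(O_{<i},Z_{>i}),\qquad \Phi_i=I(\bY;Z_{\le i}\mid O_{\le i},Z_{>i}).
\]
Then $\Phi_0=0$ and $\Phi_m=I(\bY;\bZ\mid\bO)$. The chain rule gives
\[
I(\bY,O_i;Z_{\le i}\mid U_i)=I(O_i;Z_{\le i}\mid U_i)+\Phi_i.
\]
Given $\bY$, the coordinates of $\bZ$ are independent of each other and of $\bO$, and $Z_i$ has law $\overline W_{Y_i}$. The same quantity therefore equals
\[
I(\bY;Z_{\le i}\mid U_i)=I(\bY;Z_i\mid U_i)+I(\bY;Z_{<i}\mid U_i,Z_i)=I(Y_i;Z_i\mid U_i)+\Phi_{i-1}.
\]
The prediction $\widehat Y_i=\widehat y_i(\bZ)$ is a function of $(Z_{\le i},U_i)$. Subtracting the two expansions and applying data processing, we get
\begin{equation}\label{eq:increment}
\Phi_i-\Phi_{i-1}\le I(Y_i;Z_i\mid U_i)-I(\widehat Y_i;O_i\mid U_i).
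\end{equation}

\textbf{Step 3: Bound each increment.}
Condition on $U_i=u$, and let $p_u$ be the conditional law of $Y_i$. Then $I(Y_i;Z_i\mid U_i=u)=\lambda I(p_u,W)$. The law of $O_i$ given $(\bY,\bZ,O_{<i})$ lies in $\calQ_{Y_i}$. By convexity, so does its law given the coarser information $(Y_i,\widehat Y_i,U_i)$. We may thus apply Lemma~\ref{lem:single} for each $u$ and average. By \eqref{eq:increment},
\[
\Phi_i-\Phi_{i-1}\le B\big(\P(\widehat Y_i\ne Y_i)+\xi\big).
\]
Summing over $i$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Technical Proofs for Theorem~\ref{thm:upper}}

For a distribution $\nu$ on relabelings, write $R(\nu)=\sum_z\nu(z)R(g_z)$. The next lemma is also proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Selection]\label{lem:select}
Fix the classifiers $g_z$, a strictly positive prior $\pi_0$ and any distribution $\nu^\circ$. In expectation over $v$ held-out examples whose noise is allowed by $\calQ$,
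\[
\E\,R(\widehat\nu)\le\frac{5R(\nu^\circ)}h+\frac{4\,\KL(\nu^\circ\|\pi_0)}{h^2v}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: Sample sizes.}
Since $\delta\le1$, $r\ge1$ and $n\ge10/\delta$,
\[
m\le(1+2\delta/7)rn+2\le(1+\delta/2)rn.
\]
Hence $v\ge\delta rn/2$ and $m/v\le3/\delta$.

\textbf{Step 2: The ideal relabeling.}
Let $\bY$ be the true labels of the pool, and draw $\bZ\sim\nu_\bY$. The blanks are independent of the data. Among any $m-1$ coordinates, the number of non-blank entries is binomial with mean at least $(1+\delta/8)n$. By the Chernoff bound, it is less than $n$ with probability at most
\[
\exp\Big(-\frac{(\delta/8)^2n}{2(1+\delta/8)}\Big)\le e^{-\delta^2n/144}.
\]
Given a pattern with at least $n$ non-blank entries outside coordinate $i$, the training set of $g_{\bZ^{(i)}}$ consists of $n$ independent examples labeled through $W$. It is independent of $(X_i,Y_i)$. The same reasoning applies to $g_\bZ$ and a fresh test example. With $\bar\eps=\eps+e^{-\delta^2n/144}$, we obtain
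\[
\E\,\ell(\bY)\le m\bar\eps,\qquad \E\,R(\nu_\bY)\le\bar\eps.
\]

\textbf{Step 3: Relabeling and selection.}
Condition on the pool inputs and the seed of $\calA$. This fixes $\ell$ and $\pi$, and the conditional law of $(\bY,\bO)$ belongs to $\calM$. Since $J(\pi)\le2Bm\xi$, averaging gives
\[
\E\,\KL\big(\nu_\bY\|\pi(\cdot\mid\bO)\big)\le Bm(\bar\eps+2\xi).
\]
Now condition on the seed and the whole pool, including its true labels. Apply Lemma~\ref{lem:select} with $\nu^\circ=\nu_\bY$, and average again:
\[
\E\,R(\widehat g)\le\frac{5\bar\eps}h+\frac{12B(\bar\eps+2\xi)}{\delta h^2}\le\frac{24B}{\delta h^2}(\bar\eps+\xi).
\]
The last inequality uses $B\ge1$, $\delta\le1$ and $h\le1/2$.
\end{proof}

\subsection{Technical Proofs for Theorem~\ref{thm:lower} and Corollary~\ref{cor:order}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: The distributions.}
Let $p$ attain $\rho(\xi)$, let $V$ attain $I_\calQ(p)$, and put $I_0=I(p,W)>0$. Set $M=\lceil e^{(1-\delta/2)nI_0}\rceil$ and $\calX=\calY^M$. Under $\calP_j$, for $j\le M$, the input is $X\sim p^{\otimes M}$ and its label is the $j$-th coordinate $f_j(X)$. For $j\ne k$,
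\begin{equation}\label{eq:distance}
\P\big(f_j(X)\ne f_k(X)\big)=1-\sum_yp(y)^2\ge t(p)\ge\xi.
\end{equation}

\textbf{Step 2: The base learner.}
For each $k\le M$, let
\[
L_k=\sum_{i\le n}\log\frac{W_{f_k(X_i)}(Z_i)}{(pW)(Z_i)}.
\]
The learner outputs $f_k$ if $k$ is the unique index with $L_k\ge(1-\delta/4)nI_0$. In all other cases it outputs $f_1$. Under $\calP_j$, the summands of $L_j$ are independent with mean $I_0$ and a law that does not depend on $j$ or $n$. So $j$ passes the threshold with probability tending to $1$. For $k\ne j$, $f_k(X_i)$ is independent of $Z_i$, so $\E\,e^{L_k}=1$. By Markov's inequality, some wrong index passes with probability at most
\[
(M-1)e^{-(1-\delta/4)nI_0}\le e^{-\delta nI_0/4}.
\]
This proves the first claim.

\textbf{Step 3: Learning from $V$.}
Choose $j$ uniformly. The law of one example $(X,O)$ under $\calP_j$ has relative entropy $I(p,V)$ with respect to $p^{\otimes M}\otimes pV$. The mutual information between $j$ and the sample is therefore at most $NI(p,V)\le(1-\delta)nI_0$. By Fano's inequality, every estimate of $j$ fails with probability at least
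\[
1-\frac{(1-\delta)nI_0+\log2}{(1-\delta/2)nI_0}\ge\frac\delta4
\]
for large $n$. Given a learner's output $g$, estimate $j$ by the index of the $f_k$ that disagrees with $g$ least under $p^{\otimes M}$. By \eqref{eq:distance}, a wrong estimate implies $R(g)\ge\xi/2$. Thus the expected error, averaged over $j$, is at least $\delta\xi/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The first condition gives $\rho(\xi)\le\gamma$ for all $\xi$. If the worst-case base errors are $\eps_n\to0$, apply Theorem~\ref{thm:upper} with slack $\min\{\delta,1\}$ and $\xi_n=\max\{\eps_n,1/n\}$ for large $n$. The resulting error is $O(\xi_n\log(1/\xi_n))\to0$.

If the first condition fails, then $\rho(\xi)>\gamma$ for some $\xi$. Choose $\delta$ with $(1+\delta)\gamma<(1-\delta)\rho(\xi)$. The sequence in Theorem~\ref{thm:lower} violates the second condition.
\end{proof}

\subsection{Technical Proofs for Proposition~\ref{prop:rates}}

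\begin{proof}
\textbf{Part (b).}
Consider a binary matrix with flip probabilities $a,b\le\eta$. The affine map that sends $a$ to $\eta$ and $1-b$ to $1-\eta$ has slope in $(0,1]$, and it maps $[0,1]$ into itself. So the output can be post-processed into symmetric noise of rate $\eta$. By data processing, for $p=(1-t,t)$,
\[
I_\calQ(p)=G_\eta(t):=H_b(\eta+\beta t)-H_b(\eta),\qquad\beta=1-2\eta.
\]
For $t\le1/2$, differentiation shows that $G_\eta(t)=\int_{1-2t}^1\beta\artanh(\beta w)\,dw$.

Let $\beta_0=1-2\eta_0$. The power series of $\artanh$ has nonnegative coefficients, so $x\mapsto\log\artanh(e^x)$ is convex on $x<0$. Hence $\artanh(\beta_0w)/\artanh(\beta w)$ is nondecreasing in $w\in(0,1)$ if $\beta_0\ge\beta$, and nonincreasing otherwise. The ratio $G_{\eta_0}(t)/G_\eta(t)$ is a weighted average over $[1-2t,1]$ of the ratio of the integrands. If $\eta_0\le\eta$, it is therefore nonincreasing in $t$, with limit
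\[
\frac{\beta_0\artanh\beta_0}{\beta\artanh\beta}=\frac{D(\eta_0)}{D(\eta)}
\]
as $t\to0$. If $\eta_0\ge\eta$, it is largest at $t=1/2$. This proves (b). The monotonicity also holds for $\eta_0=0$, where it is a classical consequence of the lemma of \citet{wyner}.

\textbf{Part (a).}
Let $\xi\le1/K$. A law $(1-\xi,\xi)$ on two classes, with symmetric flips between them, gives $\rho(\xi)\ge H_b(\xi)/G_\eta(\xi)$.

Conversely, let $t=t(p)\ge\xi$, so that $t\le1-1/K\le1-\xi$. Merge all classes except the most likely one, in both the true and the observed label. The resulting binary matrix has flip probabilities at most $\eta$, so $I_\calQ(p)\ge G_\eta(t)$. Also $H(p)\le H_b(t)+t\log K$. The monotonicity above, symmetry about $t=1/2$, and Lemma~\ref{lem:basic}(a) give
\[
\frac{H(p)}{I_\calQ(p)}\le\frac{H_b(\xi)}{G_\eta(\xi)}+\frac{\log K}{2h^2}.
\]
Finally, $H_b(\xi)=\xi\log(1/\xi)+O(\xi)$ and $G_\eta(\xi)=\xi D(\eta)+O(\xi^2)$.

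\textbf{Part (c).}
Conditional independence gives $I(p,W)\le kI(p,V)$. Let $p$ put mass $1-t$ on $y$ and mass $t$ on $y'\ne y$. As $t\to0$, we have $I(p,V)/t\to\KL(V_{y'}\|V_y)\in(0,\infty)$ and $I(p,W)/t\to k\,\KL(V_{y'}\|V_y)$.

\textbf{Part (d).}
Here $I_\calQ(p)=-\frac1{K-1}\sum_y(1-p(y))\log(1-p(y))$, and the uniform law attains the stated ratio. Put
\[
c=\frac{\log K}{(K-1)\log\frac K{K-1}}\ge1,\qquad f(x)=-x\log x+c(1-x)\log(1-x).
\]
We must show that $\sum_yf(p(y))\le0$ on the simplex. The sum is zero at the vertices. Any other maximizer is interior, since $f'(0^+)=\infty$, and so all $f'(p(y))$ are equal. We have $f''<0$ below $1/(1+c)$ and $f''>0$ above it. Thus at most one coordinate exceeds $1/(1+c)$, and the others are equal. It remains to bound
\[
S(x)=f(x)+(K-1)f\Big(\frac{1-x}{K-1}\Big),\qquad x\in[1/K,1].
\]
The function
\[
xS''(x)=\frac{(c-1)x}{1-x}+\frac{cx}{K-2+x}-1
\]
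is increasing, so $S$ is concave and then convex. Since $S(1/K)=S'(1/K)=0$, we have $S\le0$ on the concave part. Since $S(1)=0$, both endpoint values of the convex part are nonpositive, and $S\le0$ there too.
\end{proof}

\subsection{Proofs for Technical Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The rows of an allowed $V$ are at pairwise total variation distance at least $2h$. So at most one row is at distance less than $h$ from $pV$. By Pinsker's inequality, every other row has $\KL(V_y\|pV)\ge2h^2$, and these rows carry mass at least $t(p)$.

(b) Let $y$ be a most likely label. Then $I(p,F)\le\sum_kp(k)\KL(F_k\|F_y)\le t(p)\log(1/s)$.

(c) Put $t=t(p)$. The claim is immediate if $t\ge\xi$ or $t=0$. Otherwise let $y$ be the most likely label, and let $q$ be $p$ conditioned on the other labels. Let $p_\tau$ put mass $1-\tau$ on $y$ and spread mass $\tau$ according to $q$. Then $p=p_t$, and $t(p_\xi)=\xi$ because $\xi\le1/2$. Moreover,
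\[
p_\xi=\frac{1-\xi}{1-t}\,p+\frac{\xi-t}{1-t}\,q.
\]
Concavity and nonnegativity give $I(p,W)\le2I(p_\xi,W)\le2rI_\calQ(p_\xi)$. If $\calQ$ is positive, (b) gives $I_\calQ(p_\xi)\le\xi\log(1/s)$. In general,
\[
I_\calQ(p_\xi)\le H(p_\xi)\le H_b(\xi)+\xi\log K\le\xi\log(eK/\xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $d=\P(\widehat Y\ne Y)$, and take $\Lambda$ from Lemma~\ref{lem:basic}(c).

\textbf{Case 1: $\calQ$ is not positive.}
By convexity, the law of $O$ given $Y=y$ lies in $\calQ_y$. Hence
\[
I_\calQ(p)\le I(Y;O)\le I(\widehat Y;O)+H(Y\mid\widehat Y).
\]
Bound the last entropy by the cross-entropy with the kernel that gives relative weight $1$ to $\widehat Y$ and $e^{-\Lambda}$ to each other label:
\[
H(Y\mid\widehat Y)\le\Lambda d+\log\big(1+(K-1)e^{-\Lambda}\big)\le\Lambda d+\xi.
\]
Lemma~\ref{lem:basic}(c) now gives the claim, since $\lambda\le1/r$, $\Lambda\ge1$ and $B=3\Lambda$.

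\textbf{Case 2: $\calQ$ is positive.}
Choose rows $F_k\in\calQ_k$ with entries at least $s$. Put $\theta=h^2\delta/(4\Lambda)\in(0,1)$ and $L=\log(1/(\theta s))$, so that $B=1+4L$. Let $\widehat p$ be the law of $\widehat Y$.

Let $A_k$ be the law of $O$ given $\widehat Y=k$, and let $Q_k\in\calQ_k$ be its law given $\widehat Y=Y=k$. If a conditioning event has probability zero, use $F_k$ instead. Then
\[
\TV(p,\widehat p)\le d,\qquad \sum_k\widehat p(k)\TV(A_k,Q_k)\le d.
\]
Define $V=(1-\theta)Q+\theta F$ and $A'=(1-\theta)A+\theta F$. The matrix $V$ is allowed by $\calQ$, and both matrices have entries at least $\theta s$.

On distributions with entries at least $\theta s$, entropy lies in $[0,L]$. It is also $L$-Lipschitz in total variation, because its partial derivatives lie in an interval of length $L$. We have $\TV(pV,\widehat pA')\le2d$. The identity $I(p,V)=H(pV)-\sum_kp(k)H(V_k)$ therefore gives
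\[
I_\calQ(p)\le I(p,V)\le I(\widehat p,A')+4Ld.
\]
Convexity in the matrix, Lemma~\ref{lem:basic}(b) and $t(\widehat p)\le t(p)+d$ give
\[
I(\widehat p,A')\le I(\widehat Y;O)+\theta\Lambda\big(t(p)+d\big)\le I(\widehat Y;O)+\frac\delta8I_\calQ(p)+d,
\]
where the last step uses $\theta\Lambda=h^2\delta/4$ and Lemma~\ref{lem:basic}(a). Hence
\[
(1-\delta/8)I_\calQ(p)\le I(\widehat Y;O)+Bd.
\]
Multiply Lemma~\ref{lem:basic}(c) by $1-\delta/8$ and use $2\Lambda\le B$ to finish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
The payoff in \eqref{eq:select} is continuous, concave in $\nu'$, convex in $\nu$ and antisymmetric. Its minimax value is therefore $0$. Taking $\nu'=\nu^\circ$ gives
\begin{equation}\label{eq:saddle}
\tfrac h2\Psi(\nu^\circ,\widehat\nu)+\KL(\widehat\nu\|\pi_0)\le\KL(\nu^\circ\|\pi_0).
\end{equation}

Write $R^\circ=R(\nu^\circ)$ and fix $z'$. For one held-out example, let
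\[
\varphi=\sum_z\nu^\circ(z)\,\psi\big(g_z(X),g_{z'}(X),O\big)\in[-1,1].
\]
Given $(X,Y)$, the test for $z$ has mean at least $h$ if only $g_z$ is correct. It vanishes if both classifiers are correct, and it is at least $-1$ if $g_z$ is wrong. Hence
\[
\E\varphi\ge hR(g_{z'})-2R^\circ,\qquad \E\varphi^2\le\E|\varphi|\le R(g_{z'})+R^\circ.
\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E\,e^{-h\varphi/2}\le\exp\Big(-\frac{h^2}4R(g_{z'})+\frac{5h}4R^\circ\Big).
\]
By independence of the held-out examples, the variable
\[
\Gamma(z')=-\tfrac h2\Psi(\nu^\circ,z')+v\Big(\frac{h^2}4R(g_{z'})-\frac{5h}4R^\circ\Big)
\]
satisfies $\E\,e^{\Gamma(z')}\le1$. The variational formula for relative entropy and Jensen's inequality give
\[
\E\Big[\sum_{z'}\widehat\nu(z')\Gamma(z')-\KL(\widehat\nu\|\pi_0)\Big]\le\E\log\sum_{z'}\pi_0(z')e^{\Gamma(z')}\le0.
\]
Combining this with \eqref{eq:saddle}, we obtain
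\[
v\Big(\frac{h^2}4\,\E\,R(\widehat\nu)-\frac{5h}4R^\circ\Big)\le\KL(\nu^\circ\|\pi_0),
\]
which rearranges to the claim.
\end{proof}

\end{document}
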